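\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\onecolumn
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dq}{\overline{\Delta}_{inf}}
\newcommand{\Da}{\overline{\Delta}_{all}}
\newcommand{\Dl}{\overline{\Delta}_{lin}}

\begin{document}
\title{On Age of Information of Lossless Status Updating with Delayed Acknowledgments: Nonlinear Codes Can Beat Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retransmitting packets over an erasure channel with immediate acknowledgments gives the $Ber/Geo/1/\infty$ status updating system. We study how far its average age of information (AoI) can be improved, or preserved, by zero-error coding when all packets must be delivered in order and acknowledgments take $D$ slots. The results are for heavy traffic: the success probability $\gamma$ is fixed, the arrival probability is $\gamma-\delta$ with $\delta\to0$, $D\le\delta^{-2}$, and packets have $O(\log(1/\delta))$ bits. Time stamps and shared randomness are free. The minimum AoI is the AoI of the queue plus an explicit number of round trips, and our bounds agree to first order except where this number jumps. For linear codes the number can be larger by an unbounded factor. With $D\sim1/\delta$ and packets of $\lceil\log_2(1/\delta)\rceil$ bits, a nonlinear code has AoI at most $(3-\gamma+o(1))/\delta$, while the optimal AoI of linear codes is $(1+o(1))\delta^{-1}\log_2\ln(1/\delta)$.
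\end{abstract}

\section{Introduction}

Age of information (AoI) measures how old the newest packet delivered to a destination is. Its mean was computed for the basic continuous time queues in \cite{kaul}, and discrete time queues were treated in \cite{tripathi,kosta}. Zhang and Xu \cite{zx} gave explicit expressions for the AoI distribution and mean of the first-come first-served $Ber/Geo/1/\infty$ system. Their analysis rests on the fact that this system is \emph{lossless}: every packet is delivered, in order. Finite buffers with general inputs were recently analyzed in \cite{cao}.

A geometric server is an erasure channel on which a packet is repeated until it is acknowledged, provided that acknowledgments are immediate. When they are late, coding helps. The in-order delay of particular linear codes was analyzed in \cite{cloud,karzand}, and the effect of feedback on delay exponents in \cite{sahai,joshi}. Restricting attention to linear codes on an erasure link is commonly regarded as harmless, see for example \cite[Sec.~II-A]{joshi}. Linear codes are known to be insufficient in some networks \cite{dfz}, but we know of no earlier unbounded separation for mean delay or age on a single erasure link.

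In this paper, we find the heavy traffic limits of all zero-error lossless systems with packets of at most logarithmic length, free time stamps and shared randomness. No code improves on the formula of \cite{zx} to first order. We show which acknowledgment delays allow that formula to be attained, and how many round trips must be added for longer delays, up to the inverse square of the gap to capacity. For general codes, the number of round trips falls to at most two once packets are logarithmically long. For linear codes it can remain unbounded, even if packets may be split into bits.

The lower bound uses an erasure analogue of Talagrand's convolution inequality. That inequality was proved in Gauss space in \cite{el,lehec}, on the Boolean cube in \cite{lgf} following \cite{chen}, and for finite Markov semigroups in \cite{marsh}. We need the explicit dependence on the alphabet, so we give a full proof. It is a stopped energy argument of the same kind as Shaposhnikov's proof on the cube \cite{shap}. The construction combines list reduction with feedback \cite{ahlswede,ooi}, superposition \cite{cover}, and forbidden symbols, which are familiar from arithmetic coding \cite{boyd}. Its linear version discards pivot variables as in \cite{ssm}.

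Section \ref{sec2} defines the model. Section \ref{sec3} proves the lower bound and gives the codes. Section \ref{sec4} compares linear and nonlinear codes, and Section \ref{sec5} concludes.

\section{System Model and Problem Formulation}\label{sec2}

At the start of slot $t=1,2,\dots$ a packet arrives if $A_t=1$, where the $A_t$ are i.i.d.\ Bernoulli$(p)$. Packet $i$ arrives in slot $G_i$ and has a payload $W_i$, uniform on $\mathbb F_2^b$. Put $q=2^b$ and $N_t=\sum_{s\le t}A_s$. In every slot the transmitter sends a symbol $X_t\in\mathbb F_2^b$. The destination sees $Y_t=X_t$ if $Z_t=1$ and an erasure otherwise, where the $Z_t$ are i.i.d.\ Bernoulli$(\gamma)$. Both ends share a random variable $U$ and know the past arrival times. The arrivals, payloads, erasures and $U$ are all independent.

A \emph{code with acknowledgment delay} $D\ge1$ chooses $X_t$ as a function of
\[
U,\qquad A_1,\dots,A_t,\qquad W_1,\dots,W_{N_t},\qquad Z_1,\dots,Z_{t-D}.
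\]
It is \emph{linear} if, for each value of $(U,A,Z)$, every $X_t$ is an affine function of the payload bits over $\mathbb F_2$. This includes retransmission protocols, linear codes over $\mathbb F_q$, and linear codes that split packets.

Let $K_t$ be the largest $i$ such that the destination's observations at the end of slot $t$ determine $W_1,\dots,W_i$. These packets are \emph{delivered}. With $G_0=0$, the AoI and its average are
\begin{equation}
a(t)=t+1-G_{K_t},\qquad \overline\Delta=\limsup_{T\to\infty}\frac1T\sum\nolimits_{t=1}^T\E a(t).
\end{equation}
Let $\Da$ and $\Dl$ be the infima of $\overline\Delta$ over all codes and over linear codes. Both are nondecreasing in $D$.

For $D=1$, repeating the oldest undelivered payload gives the $Ber/Geo/1/\infty$ system. With $\delta=\gamma-p>0$, its average AoI is \cite[Theorem 2]{zx}
\begin{equation}\label{queue}
\Dq=\frac{1-\gamma}{\gamma}+\frac1p+\frac{p^2(1-\gamma)}{\gamma^2\delta}\sim\frac{1-\gamma}{\delta}\qquad(\delta\to0).
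\end{equation}

Throughout, $\gamma\in(0,1)$ and $c_0>0$ are fixed, $\delta\to0$, and
\begin{equation}\label{range}
1\le D\le\delta^{-2},\qquad 2\le q\le\delta^{-c_0}.
\end{equation}
All estimates are uniform over (\ref{range}). Constants $C$ depend only on $\gamma$ and $c_0$. We write
\begin{equation}
\ell=\ln(1/\delta),\qquad\Lambda=D+1/\delta,\qquad\omega=\delta\Lambda=1+\delta D.
\end{equation}
The number of round trips will be governed by
\begin{equation}\label{kappa}
\kappa=\log_2\frac{\ln(\theta^2\Lambda)}{\ln(\theta\omega)},\qquad
\theta=\begin{cases}\min\{q,\sqrt\Lambda\}&\text{for general codes,}\\ 2&\text{for linear codes.}\end{cases}
\end{equation}
We write $\overline\Delta^*$ for $\Da$ or $\Dl$, taken with the corresponding $\theta$. Note that $b=O(\ell)$ and $1-o(1)\le\kappa=O(\ln\ell)$.

\section{Minimum AoI of Lossless Status Updating System}\label{sec3}

We first explain (\ref{kappa}) informally. A lossless system can afford to waste only about $\omega$ symbols in $\Lambda$ slots. The number of erasures in these slots fluctuates by $\sqrt\Lambda$. So a first transmission that avoids waste leaves about $\sqrt\Lambda$ symbols of uncertainty, to be repaired one round trip later. The repair suffers erasures as well.

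If $x$ bits of repair are spread over $\theta x$ slots, at $1/\theta$ bits per slot, the new fluctuation is $\sqrt{x/\theta}$. This leads to the sequence
\begin{equation}\label{ladder}
x_1=\sqrt\Lambda,\qquad x_{j+1}=\sqrt{x_j/\theta},\qquad\text{that is,}\qquad x_j=\theta^{-1}(\theta^2\Lambda)^{2^{-j}},
\end{equation}
and $x_j\ge\omega$ exactly when $j\le\kappa$. A linear code that uses a slot for repair must spend at least one bit of it. A nonlinear code can spend about $1/q$ bits, by avoiding one symbol that depends on the old data. The following lemma shows that no code can reduce the fluctuation much further.

\begin{Lemma}\label{anti}
Let a random word $X\in(\mathbb F_2^b)^n$ be sent through $n$ uses of the channel, with erasures independent of $X$, and let $Y$ be the output. Let $F(y)=\Pr\{Y=y\}/P_0(y)$, where $P_0$ is the output law for a uniform word. For every $a>0$,
\begin{equation}\label{anti1}
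\Pr\{a<\ln F(Y)\le a+1\}\le C\min\left\{\sqrt{q/a},\ b\sqrt n/a\right\}.
\end{equation}
If $X$ is uniform on an affine subspace over $\mathbb F_2$, this probability is also at most $C\sqrt{b/a}$.
\end{Lemma}

\begin{IEEEproof}
Write $\E_0$ for expectation under $P_0$. For a symbol $c$, let $r_i(c)=q\Pr\{X_i=c\mid Y_1,\dots,Y_{i-1}\}$, with $r_i\equiv1$ after an impossible history. Then $F=\prod_{i:Z_i=1}r_i(Y_i)$. Let $u_i(c)=1-1/r_i(c)$ if $r_i(c)>1$, and $u_i(c)=0$ otherwise. Define
\[
\psi_i=\frac1q\sum_cr_iu_i=\frac1q\sum_c(r_i-1)^+,\qquad
v_i=\frac1q\sum_cr_iu_i^2=\frac1q\sum_c(r_i-1)u_i.
\]
By the Cauchy--Schwarz inequality, $\psi_i^2\le v_i\le1$. Fix $h\ge1$. We treat the events $\sum v_i>h$ and $\sum v_i\le h$ separately.

\emph{The event $\sum v_i>h$.} Let $\tilde u_i,\tilde v_i$ equal $u_i,v_i$ while $\sum_{j<i}v_j\le h$, and zero afterwards. Then $V=\sum\tilde v_i\le h+1$, and $V>h$ exactly when $\sum v_i>h$. For an erased position $i$ of $y$, let $y^{i,c}$ be $y$ with that erasure replaced by $c$. Put $\bar u_i=q^{-1}\sum_c\tilde u_i(c)$ and
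\[
\mathcal Lg(y)=\sum_{i\text{ erased}}\frac1q\sum_c\tilde u_i(c)\big(g(y^{i,c})-g(y)\big),\qquad
J=\sum_i\Big(\frac{1-\gamma}\gamma Z_i\tilde u_i(Y_i)-(1-Z_i)\bar u_i\Big).
\]
The function $\tilde u_i$ depends only on earlier outputs, and $P_0(y^{i,c})=P_0(y)\gamma/(q(1-\gamma))$. Hence $\E_0\mathcal Lg=\E_0[gJ]$ for every $g$. Take $\eta=\exp(a)$ and $g=(F-\eta)^+$. Convexity gives $\mathcal Lg\ge\one_{F>\eta}\mathcal LF$, so
\begin{equation}\label{convex}
\eta\,\E_0[\one_{F>\eta}J]\le\E_0[\one_{F>\eta}(FJ-\mathcal LF)]\le\E|J-\mathcal LF/F|.
\end{equation}
Since $F(y^{i,c})/F(y)=q\Pr\{X_i=c\mid Y=y\}$, we have
\[
J-\mathcal LF/F=\gamma^{-1}\,\E\Big[\sum\nolimits_i(Z_i-\gamma)\tilde u_i(X_i)\,\Big|\,Y\Big].
\]
The summands are orthogonal, because $Z_i$ is independent of $(X,Z_1,\dots,Z_{i-1})$. Their second moments add up to $\gamma(1-\gamma)\E V$. So the right side of (\ref{convex}) is at most $\sqrt{(h+1)/\gamma}$.

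Under the true law and given the earlier outputs, the $i$th term of $J$ has mean $(1-\gamma)\tilde v_i$. Its second moment is at most $\tilde v_i/\gamma$, because $\bar u_i^2\le\tilde v_i$. Thus $\E|J-(1-\gamma)V|\le\sqrt{(h+1)/\gamma}$. Using $\eta\one_{F>\eta}\le F$, we obtain
\[
(1-\gamma)h\,\eta P_0\{F>\eta,V>h\}\le\eta\,\E_0[\one_{F>\eta}J]+\E|J-(1-\gamma)V|\le2\sqrt{(h+1)/\gamma}.
\]
On the event in (\ref{anti1}) we have $F\le3\eta$. Therefore
\begin{equation}\label{large}
\Pr\Big\{a<\ln F\le a+1,\ \sum v_i>h\Big\}\le C/\sqrt h.
\end{equation}

\emph{The event $\sum v_i\le h$.} The positive and negative parts of $r_i-1$ both sum to $q\psi_i$. Hence $q^{-1}\sum_cr_i^2\le1+2q\psi_i^2\le1+2qv_i$. Also, for $1\le r\le q$, convexity gives $r^{1/b}\le1+\log_qr\le1+2(1-1/r)$. Conditioning on one output after another, we get
\begin{equation}\label{mgf}
\E\Big[F\exp\Big(-2q\sum v_i\Big)\Big]\le1,\qquad \E\Big[F^{1/b}\exp\Big(-2\sum\psi_i\Big)\Big]\le1.
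\end{equation}
We may assume $a\le nb$, since $F\le q^n$. We apply Markov's inequality to (\ref{mgf}) for three choices of $h$.
\begin{itemize}
\item For $h=a/(4q)$, the first bound gives $\Pr\{\ln F>a,\sum v_i\le h\}\le\exp(-a/2)$.
\item For $h=a^2/(16b^2n)$, the event $\sum v_i\le h$ forces $\sum\psi_i\le\sqrt{nh}=a/(4b)$. The second bound gives probability at most $\exp(-a/(2b))$.
\item In the affine case each nonzero $r_i(c)$ is a power of two, so $\psi_i\le2v_i$. For $h=a/(8b)$ we again get $\sum\psi_i\le a/(4b)$ and the same bound.
\end{itemize}
Each of these bounds is at most $\exp(-h)\le1/\sqrt h$. Adding (\ref{large}) proves the three claims when $h\ge1$, and they are trivial when $h<1$.
\end{IEEEproof}

\begin{Theorem}\label{lower}
Fix $\varepsilon\in(0,1/3)$. For all sufficiently small $\delta$ and all $D,q$ satisfying (\ref{range}), both for general and for linear codes,
\begin{equation}
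\overline\Delta^*\ge(1-\varepsilon)\Big(\Dq+\lfloor(1-\varepsilon)\kappa\rfloor D\Big).
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Let $k=\lfloor(1-\varepsilon)\kappa\rfloor$. For $D=1$ we have $\kappa\ge2-o(1)$ and so $k\ge1$. The case $k=0$ therefore follows from the case $D=1$ by monotonicity, and we assume $k\ge1$.

Put $\Gamma_1=\ln(\theta^2\Lambda)\ge\ell$ and $\Gamma_2=\ln(\theta\omega)\ge\ln2$. For $j\le k$, the number $2^{-j}\Gamma_1$ is at least $\Gamma_1^\varepsilon\Gamma_2^{1-\varepsilon}$ and at least $2^\varepsilon\Gamma_2$. So $\ln(x_j/\omega)=2^{-j}\Gamma_1-\Gamma_2$ is at least a positive multiple of $\ell^\varepsilon$. In particular,
\begin{equation}\label{slack}
x_j\ge\omega\ell^7\qquad(1\le j\le k).
\end{equation}
Fix a code with $\overline\Delta<\infty$. Below, $T\to\infty$ along a sequence on which $\E a(T)$ is bounded.

\emph{Step 1: the waste is small.} Let $\mathcal F_t$ be generated by $U$, the whole sequence $A$, and $Y_1,\dots,Y_t$. Let $S_t=\sum_{s\le t}Z_s$. Let $\pi_t$ be the prior probability of the set of payload sequences consistent with these observations, and define
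\[
L_t=S_t\ln q+\ln\pi_t.
\]
The increment $L_t-L_{t-1}$ is zero at an erasure. It equals $\ln(q\Pr\{X_t=c\mid\mathcal F_{t-1}\})$ when $c$ is received. Hence $L_t$ is a submartingale and $\exp(-L_t)$ is a supermartingale. Since $\pi_T\le q^{-K_T}$ and $N_T-K_T\le a(T)$,
\begin{equation}\label{waste}
\E L_T\le(\delta T+\E a(T))\ln q.
\end{equation}

\emph{Step 2: comparison with the queue.} Drive the $Ber/Geo/1/\infty$ queue with the same $A$ and $Z$. Its number of departures by the end of slot $t$ is
\[
M_t=\min_{0\le u\le t}(N_u+S_t-S_u).
\]
Given $(U,A,Z)$, the outputs of our code up to slot $t$ take at most $q^{M_t}$ values. Indeed, for each $u$ they are determined by $N_u$ payloads and $S_t-S_u$ further symbols.

Let $d_i$ be the departure slot of packet $i$ in the queue, with $d_i=G_i=0$ for $i\le0$. The workload $\zeta_s=(d_{N_s}-s)^+$ is a sum of $N_s-M_s$ geometric service times. The queue length increases stochastically to a geometric law with mean $p(1-\gamma)/\delta$. Thus
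\begin{equation}\label{work}
\lim_{s\to\infty}\E\zeta_s=\frac{p(1-\gamma)}{\gamma\delta},\qquad\E\zeta_s^2\le C\delta^{-2}.
\end{equation}

Let $m=\lceil\Lambda/\ell\rceil$ and $H=\lceil\Lambda\ell\rceil$, so that $kD\le H$. For $H<s\le T-2H$ define the stopping time $\sigma_s=d_{N_s-m}$. The quantity $d_i-G_i$ exceeds $d_{i-1}-G_{i-1}$ by at most the service time of packet $i$. So $s+\zeta_s-\sigma_s$, which is nonnegative, is at most $s-G_{N_s-m}$ plus $m$ service times. This gives
\begin{equation}\label{shift}
\E[s+\zeta_s-\sigma_s]\le(m+1)/p+m/\gamma=O(\Lambda/\ell).
\end{equation}
By Markov's inequality, the event $\mathcal G_s=\{|\sigma_s-s|\le H\}\in\mathcal F_{\sigma_s}$ has probability $1-O(1/\ell)$.

For $0\le j\le k$, let $\exp(-\phi_j)$ be the posterior probability, given $\mathcal F_{\sigma_s+jD}$, of the true value of $\mathbf W=(W_1,\dots,W_{N_s})$. Set $y_0=m/2$ and $y_j=x_j/\ell^4$ for $j\ge1$. On $\mathcal G_s$, given $(U,A,Z)$, the vector $\mathbf W$ is uniform on $q^{N_s}$ values and the outputs up to $\sigma_s$ take at most $q^{N_s-m}$ values. So the conditional mean of $\exp(-\phi_0)$ is at most $q^{-m}$, and
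\begin{equation}\label{start}
\Pr\{\mathcal G_s,\ \phi_0\le y_0\}\le2^{-m}\exp(m/2)=O(1/\ell).
\end{equation}

\emph{Step 3: one round trip at a time.} For $1\le j\le k$, consider the $D$ slots following $\sigma_s+(j-1)D$, and let $\xi_j$ be the increment of $L$ over them. Condition on $\mathcal F_{\sigma_s+(j-1)D}$ and on $\mathbf W$. No acknowledgment of these slots arrives during them, so the word sent is independent of their erasures. For a linear code it is uniform on an affine subspace. Lemma \ref{anti} therefore applies. By Bayes' rule, its likelihood ratio $F_j$ satisfies
\begin{equation}
\ln F_j=\phi_{j-1}-\phi_j+\xi_j.
\end{equation}

Suppose that $\phi_{j-1}>y_{j-1}$, $\phi_j\le y_j$ and $|\xi_j|\le y_j$. Then $\ln F_j$ lies in $[\phi_{j-1}-2y_j,\phi_{j-1}+y_j]$, an interval fixed by the conditioning. By (\ref{ladder}) and (\ref{slack}), $1\le y_j=o(y_{j-1})$. The interval is thus covered by at most $5y_j$ unit intervals lying above $y_{j-1}/2$. By Lemma \ref{anti}, the supposed event has probability at most
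\begin{equation}\label{round}
\frac{Cy_1b\sqrt D}{y_0}=O(\ell^{-2})\quad(j=1),\qquad
Cy_j\sqrt{\frac{b\theta}{y_{j-1}}}=O(\ell^{-3/2})\quad(j\ge2).
\end{equation}
For general codes the second estimate uses $\theta=q$. This holds when $k\ge2$, since $\theta=\sqrt\Lambda$ would give $\kappa\le2$.

It remains to control $\xi_j$. We have $|\xi_j|\le\xi_j+2\exp(-\xi_j)$, and on $\mathcal G_s$ all $k$ windows lie in $(s-H,s+2H]$. The two martingale properties in Step 1 give
\begin{equation}\label{xi}
\sum\nolimits_{j=1}^k\Pr\{\mathcal G_s,\ |\xi_j|>y_j\}\le\frac{\E L_{s+2H}-\E L_{s-H}+2k}{y_k}.
\end{equation}
By (\ref{waste}) and (\ref{slack}), the average of (\ref{xi}) over $s$ is, as $T\to\infty$, at most $(3H\delta\ln q+2k)/(\omega\ell^3)=O(1/\ell)$.

\emph{Step 4: the age.} Let $\mathcal E_s=\mathcal G_s\cap\{\phi_k>y_k\}$. By (\ref{start}), (\ref{round}) and (\ref{xi}), the average over $s$ of $\Pr\{\mathcal E_s^c\}$ is $O(1/\ell)$. On $\mathcal E_s$ we have $K_t<N_s$ for all $s\le t\le\sigma_s+kD$, and $\sigma_s+kD\le T$. Since $a(t)\ge|\{s\le t:K_t<N_s\}|$,
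\[
\sum\nolimits_{t\le T}\E a(t)\ge\sum\nolimits_s\E[(\sigma_s+kD-s)\one_{\mathcal E_s}]
\ge\sum\nolimits_s\Big(\E[(\zeta_s+kD)\one_{\mathcal E_s}]-O(\Lambda/\ell)\Big),
\]
where we used (\ref{shift}). Divide by $T$ and apply (\ref{work}) and the Cauchy--Schwarz inequality. As $k\ge1$, this gives $\overline\Delta\ge(1-o(1))((1-\gamma)/\delta+kD)$, uniformly over codes. Together with (\ref{queue}), this proves the theorem.
\end{IEEEproof}

We now construct codes that meet this bound.

\begin{Theorem}\label{upper}
Fix $\varepsilon\in(0,1/3)$. For all sufficiently small $\delta$ and all $D,q$ satisfying (\ref{range}), both for general and for linear codes,
\begin{equation}
\overline\Delta^*\le(1+\varepsilon)\Big(\Dq+\lfloor(1+\varepsilon)\kappa\rfloor D\Big).
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Fix a small $\beta>0$ and then let $\delta\to0$. Constants in $O(\cdot)$ do not depend on $\beta$. Divide time into frames of $n$ slots, and let
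\[
n=\Big\lceil\beta D+\frac1{\delta\ln^2\ell}\Big\rceil,\qquad r=\Big\lceil\frac{D-1}n\Big\rceil+1.
\]
The erasures of frame $f$ are known to the transmitter when frame $f+r$ starts. For small $\delta$,
\begin{equation}\label{frames}
rn\le D+2n,\qquad r\le2+1/\beta,\qquad n\le\Lambda,\qquad\ln n\sim\ln\Lambda,\qquad\omega/\ln^2\ell\le\delta n\le\sqrt{2n}.
\end{equation}

\emph{Step 1: the code in one frame.} A frame carries a \emph{register} of $m=m_0+\dots+m_k$ bits. It is cut into blocks of $m_j$ bits, with block $k$ at the head and block $0$ at the tail. Blocks $1,\dots,k$ are assigned disjoint sets of $n_1,\dots,n_k$ slots, which they use at $R$ bits per slot. Block $0$ gets the rest of the capacity. We use one of two random codes, drawn afresh from $U$ in each frame.

In the \emph{linear code}, $R=b$. Each block sends $b$ uniformly random parity checks in each of its slots, and block $0$ uses the unassigned slots. The \emph{list} of a block is the solution set of its received equations. Its \emph{residual} is the string of its non-pivot bits.

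In the \emph{nonlinear code}, let $\vartheta$ be the largest power of two not exceeding $\min\{q,n^{1/2-3\beta}\}$, and let
\[
R=\log_2\frac\vartheta{\vartheta-1}\in[1/\vartheta,\,2/\vartheta].
\]
For each $j\ge1$, each slot of block $j$ and each possible value of that block, draw an independent uniform set of $q/\vartheta$ \emph{forbidden symbols}. For each value of block $0$, draw a codeword of $n$ independent letters. These are uniform on $\{1,\dots,q-q/\vartheta\}$ in assigned slots and on $\{1,\dots,q\}$ elsewhere. When the current letter is $c$, send the $c$th symbol that is not forbidden.

In this code the list of block $j\ge1$ consists of the values that forbid none of the symbols received in its slots. The list of block $0$ consists of the values consistent with the outputs, given the true values of the other blocks. The residual of a block is the position of its true value in its list, written in binary.

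In both codes the residual has length $e_j=\lceil\log_2(\text{list size})\rceil\le m_j$. Let $S$ be the number of unerased slots in the frame. For $j\ge1$ let $I_j$ be $R$ times the number of unerased slots of block $j$, and put $I_0=bS-\sum_{j\ge1}I_j$. Given the erasures, each wrong value of block $j$ is on its list with probability $2^{-I_j}$. Markov's inequality gives
\begin{equation}\label{tail}
\Pr\{e_j>x\mid Z\}\le2^{m_j-I_j-x}\qquad(x=0,1,\dots).
\end{equation}
By symmetry, the joint law of the erasures and $(e_0,\dots,e_k)$ does not depend on the register's content. These \emph{outcomes} are therefore i.i.d.\ over frames and independent of the arrivals.

Define the waste $w=\sum_j(I_j-m_j+e_j)^+$. Then
\begin{equation}\label{w}
m-\sum\nolimits_je_j\ge bS-w,\qquad
w\le\sum\nolimits_j\big((I_j-m_j)^++e_j'\big),\qquad e_j'=\big(e_j-(m_j-I_j)^+\big)^+.
\end{equation}
By (\ref{tail}), $\|e_j'\|_2=O(1)$. In the linear code, $e_j'$ is the amount by which a uniform $I_j\times m_j$ binary matrix falls short of full rank. Counting kernel vectors on its shorter side gives
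\begin{equation}\label{rank}
\E(e_j')^2\le2\,\E[2^{e_j'}-1]\le2\,\E\,2^{-|m_j-I_j|}.
\end{equation}

\emph{Step 2: the sizes.} Put $n_0=n$ and, for $j\ge1$,
\[
n_1=\lceil(b/R)n^{1/2+2\beta}\rceil,\qquad n_{j+1}=\lceil n_j^{1/2+2\beta}\rceil,\qquad
\mu_0=bn^{1/2+\beta},\qquad\mu_j=Rn_j^{1/2+\beta}.
\]
For all $j\ge0$ we have $\mu_j\le n_j^{-\beta}Rn_{j+1}$, and Hoeffding's inequality gives
\begin{equation}\label{hoef}
\Pr\{|I_j-\E I_j|>\mu_j/2\}\le2\exp(-n_j^{2\beta}/2).
\end{equation}
Since $\vartheta\le\theta$ for the nonlinear code and $b=O(\ell)$, we also have
\begin{equation}\label{decay}
\ln n_j\le(1/2+3\beta)^j\ln(\theta^2\Lambda)\qquad(j\ge1),
\end{equation}
as long as $n_{j-1}$ exceeds a constant depending on $\beta$. For $j<k$ take $m_j=\lceil\E I_j+\mu_j\rceil$. The choice of $k$ and of the head block depends on the size of $\theta\omega$.

\emph{Case A: $\ln(\theta\omega)\ge\ell^\beta$.} Use the nonlinear code for $\Da$ and the linear code for $\Dl$. Put $\Omega=b\omega/\ln^3\ell$. Then $\Omega=o(b\delta n)$ by (\ref{frames}), and $\Omega\ge\ell^{\beta/2}$ because $b\omega\ge\ln(\theta\omega)$. For the nonlinear code, $\ln\vartheta\ge(1-7\beta)\ln\theta$. So for both codes
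\begin{equation}\label{thr}
\ln(\Omega/R)\ge(1-8\beta)\ln(\theta\omega).
\end{equation}
Let $k\ge1$ be the least index with $Rn_{k+1}\le\Omega$, and set $m_k=\lfloor\E I_k-\mu_k-\ln\ell\rfloor$. Since $\omega\le\sqrt{2\Lambda}$, we have $Rn_1>\Omega$, and hence $Rn_k>\Omega$. Comparing (\ref{decay}) with (\ref{thr}) gives
\begin{equation}\label{count}
k\le(1+O(\beta))\kappa.
\end{equation}
By (\ref{hoef}), the terms $(I_j-m_j)^+$ with $j<k$ have total $L^2$ norm $o(1)$. The term with $j=k$ has norm $O(\mu_k+\ln\ell)=O(\Omega)$. So $\|w\|_2=O(\Omega+k)=o(b\delta n)$.

\emph{Case B: $\ln(\theta\omega)<\ell^\beta$.} Here $\kappa\ge(1-\beta)\log_2\ell$, and we use the linear code for both problems. Let $k$ be the least index with $n_k\le\ell^\beta$, so that $n_k\ge\ell^{\beta/2}$. By (\ref{decay}), $k\le(1+O(\beta))\log_2\ell$, so (\ref{count}) holds again. Send block $k$ uncoded, with $m_k=bn_k$, and take its erased symbols as its residual. This block contributes nothing to $w$. By (\ref{rank}) and (\ref{hoef}), each other block contributes norm at most $b\exp(-\ell^{c})$ for some $c=c(\beta)>0$. Again $\|w\|_2=o(b\delta n)$.

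In both cases $k=O(\ln\ell)$, $\sum_{j=1}^kn_j=o(n)$ and $m\le bn$. Moreover $n_k$ and $Rn_k$ are at least $\ell^{\beta/2}$, and $m_j\ge\gamma Rn_j/2$ for $1\le j\le k$. Call a frame \emph{good} if
\[
e_j\le\gamma m_{j+1}/2\quad(0\le j<k),\qquad
e_k=0\ \text{ in Case A},\qquad e_k\le(1-\gamma/2)m_k\ \text{ in Case B}.
\]
For $j<k$, (\ref{tail}) and (\ref{hoef}) give $e_j\le2\mu_j+\ln\ell+2=o(m_{j+1})$ except with probability $O(2^{-\ln\ell})$. The same two bounds handle $e_k$ in Case A, and the law of large numbers handles it in Case B. So a frame is good with probability $1-o(1)$.

\emph{Step 3: linking the frames.} The register of frame $f+r$ begins with the residuals of blocks $k,k-1,\dots,0$ of frame $f$, in this order. Its remaining $B_{f+r}=m-\sum_je_j$ positions are filled with the oldest waiting payload bits from earlier frames, followed by zeros if these run out. For $f\le r$ we set $B_f=m$. When the linear code is used, the whole scheme is linear.

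Given the outputs of frame $f$ and at least $e_k+\dots+e_j$ leading bits of register $f+r$, the destination recovers blocks $k,\dots,j$ of register $f$ in turn, without error. It can compute each list, and hence each residual length, when needed. This also holds for block $0$, which is decoded last.

The sum $e_k+\dots+e_j$ never exceeds $m_k+\dots+m_j$. In a good frame it is at most $m_k+\dots+m_{j+1}$ for $j<k$, and in Case A it is zero for $j=k$. Now decode backwards along the frames $f,f+r,f+2r,\dots$. The number of known head blocks never decreases. It grows at each good frame until all are known, provided in Case B that at least one is known already.

In Case A, register $f$ is therefore known once $k+1$ of these frames have been good. In Case B, after $k$ good frames it suffices to learn block $k$ of the next register in the sequence. Each of its $n_k$ symbols stays in the uncoded block until it is received, which takes a geometric number of frames.

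Take $r$ consecutive registers, and let $\Theta\ge k$ be the largest number of steps $f\mapsto f+r$ that these rules require for any of them. The expected total number of bad frames met is $o(rk)$, and $r$ is bounded. In Case B, the maximum of $rn_k$ geometric variables has mean $O(\ln(rn_k))=O(\beta\ln\ell)$. Hence
\begin{equation}\label{Theta}
\E\Theta\le(1+o(1))k\ \text{ in Case A},\qquad\E\Theta\le(1+O(\beta))\kappa\ \text{ in Case B}.
\end{equation}

\emph{Step 4: the age.} Let $Q_f$ be the number of bits still waiting after register $f$ is filled, divided by $b$. By (\ref{w}), $Q_f$ is stochastically dominated by a recursion $Q'_f=(Q'_{f-1}+\xi_f)^+$, $Q_0'=0$. Its increments are i.i.d.\ copies of $N-S+w/b$, where $N$ is an independent binomial$(n,p)$ variable. As $\|w\|_2=o(b\delta n)$ and $\delta n\le\sqrt{2n}$, they have mean $-(1-o(1))\delta n$ and variance $(2+o(1))\gamma(1-\gamma)n$. Kingman's inequality \cite{kingman} states that $\E Q'_f\le\operatorname{Var}\xi/(2|\E\xi|)$ for such a recursion with negative mean. Thus
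\[
\E Q_f\le(1+o(1))\gamma(1-\gamma)/\delta.
\]

Fix a slot $s$ in a frame $f>r$, and consider the first packet that arrives in slot $s$ or later. Suppose it arrives in frame $f'$, its last bit enters register $g$, and it is delivered in slot $\tau_s$. Then $\E(f'-f)=O(1)$. At the end of frame $f'$, at most $b(Q_f+n+1)$ bits are waiting up to and including this packet. The variables $B_{f'+1},B_{f'+2},\dots$ are i.i.d.\ and independent of $(Q_f,f')$. They lie in $[0,bn]$ and have mean at least $(1-o(1))\gamma bn$. Wald's identity gives
\[
n\,\E(g-f+1)\le(1+o(1))(1-\gamma)/\delta+O(n).
\]

The packet is delivered once registers $g-r+1,\dots,g$ are known, because these determine all earlier registers. The event $\{g=i\}$ depends only on the arrivals and on the outcomes of frames up to $i-r$. So the outcomes after frame $g-r$ are still i.i.d., and (\ref{Theta}) applies. Using (\ref{frames}), the definition of $n$ and $1\le\E\Theta=O(\ln\ell)$, we get
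\begin{equation}\label{final}
\E(\tau_s-s+1)\le(1+o(1))\Dq+O(n)+(D+2n)\E\Theta\le(1+O(\beta))(\Dq+D\,\E\Theta).
\end{equation}

Finally, $a(t)=|\{1\le s\le t+1:\tau_s>t\}|$, so $\sum_{t\le T}a(t)\le\sum_{s\le T+1}(\tau_s-s+1)$. Hence (\ref{final}) also bounds $\overline\Delta$. Choose $\beta$ small in terms of $\varepsilon$. In Case A, $k$ is an integer, so (\ref{count}) gives $k\le\lfloor(1+\varepsilon)\kappa\rfloor$. In Case B, $\kappa\to\infty$, so (\ref{Theta}) gives $\E\Theta\le\lfloor(1+\varepsilon)\kappa\rfloor$. The theorem follows in both cases.
\end{IEEEproof}

\section{Comparisons and Numerical Values}\label{sec4}

Theorems \ref{lower} and \ref{upper} give
\begin{equation}
\overline\Delta^*\sim\Dq+\lfloor\kappa\rfloor D
\end{equation}
whenever $\kappa\to\infty$ or $\kappa$ stays away from the integers. The two classes of codes separate for packets of logarithmic length.

\begin{Corollary}
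Fix $\gamma\in(0,1)$ and $c_0\ge1$. Let $\delta\to0$ with $1/\delta\le q\le\delta^{-c_0}$ and $D\le\delta^{-2}$.

(i) $\Da\sim\Dq$ if and only if $\delta D\to0$, while $\Dl\sim\Dq$ if and only if $\delta D\ln\ln(1/\delta)\to0$.

(ii) If $D\sim1/\delta$, then
\[
\frac{2-\gamma-o(1)}\delta\le\Da\le\frac{3-\gamma+o(1)}\delta,\qquad\Dl\sim\frac{\log_2\ln(1/\delta)}\delta.
\]

(iii) If $D\sim\delta^{-\alpha}$ with $1<\alpha<2$, then $\Da\sim D$. If also $\log_2\frac\alpha{\alpha-1}$ is not an integer, then $\Dl\sim\lfloor\log_2\frac\alpha{\alpha-1}\rfloor D$.
\end{Corollary}

\begin{IEEEproof}
Suppose that $\delta D$ is bounded. For general codes, $\theta=\sqrt\Lambda$ and $\kappa\to2$. For linear codes, $\kappa\sim\log_2\ell$. The theorems then give (ii), and they give (i) for bounded $\delta D$. Monotonicity in $D$ completes (i). In (iii), $\Dq=o(D)$. Also, $\kappa$ tends to $\log_2\frac{4\alpha}{3\alpha-2}\in(1,2)$ for general codes and to $\log_2\frac\alpha{\alpha-1}$ for linear codes.
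\end{IEEEproof}

Shorter packets give part of this gain. Let $D\sim\delta^{-\alpha}$ with $1<\alpha<2$, let $q=\delta^{-\chi+o(1)}$, and put $\chi'=\min\{\chi,\alpha/2\}$. For general codes, $\kappa\to\log_2\frac{\alpha+2\chi'}{\alpha-1+\chi'}$. Table \ref{tab} lists the resulting limits, computed from the theorems.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.2}
\caption{Limit of the minimum AoI divided by $D$}
\label{tab}
\centering
\begin{tabular}{l|ccccc}
\hline
$\alpha$&1.01&1.05&1.12&1.25&1.5\\
\hline
Linear codes, any fixed $\chi$&6&4&3&2&1\\
General codes, $\chi=0$&6&4&3&2&1\\
General codes, $\chi=0.05$&4&3&2&2&1\\
General codes, $\chi=0.2$&2&2&2&1&1\\
General codes, $\chi=1$&1&1&1&1&1\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

In heavy traffic and within the range (\ref{range}), the average AoI of the $Ber/Geo/1/\infty$ queue is optimal to first order among zero-error lossless systems. Late acknowledgments add a number of round trips given by (\ref{kappa}), except at the points where this number jumps. The number depends on how thinly a code can spread a repair over the slots, and forbidden symbols let nonlinear codes gain an unbounded factor over linear ones.

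The results are asymptotic, the factor grows slowly, and the nonlinear code searches exponentially long lists. Efficient decoding, the exact constant at the jumps, and packets of more than logarithmic length are not settled here.

\end{document}
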